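# On the Role of Consensus in the Learnability of DNF Formulas

Claude

*Autonomous unpublished manuscript*

#### Abstract

A reduced monotone DNF formula has three convenient properties: no two of its terms have a consensus, it is the sum of all its prime implicants, and it is the only reduced formula for its function. We ask which of these makes it learnable. We show that the first is enough. Every DNF formula in which no two terms have a consensus is exactly and properly learnable in polynomial time with membership and equivalence queries. The other two properties give no help. With membership queries, reduced formulas that contain all their prime implicants are as hard to learn as arbitrary DNF formulas. Formulas with a unique reduced form are as hard as arbitrary ones even when subset queries are allowed. Both reductions are unconditional. Thus learning DNF in time polynomial in Valiant's degree is equivalent to learning DNF. We also prove an amended conjecture of Valiant left open by Aizenstein and Pitt.

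**Keywords:** DNF formulas, consensus, prime implicants, exact learning, membership queries

## 1. Introduction

Valiant (1984) showed that monotone DNF formulas can be learned with membership queries, and asked about general DNF. Under cryptographic assumptions the general problem is now known to be hard (Angluin & Kharitonov, 1995; Daniely & Vardi, 2021). It is less clear which feature of a formula causes the difficulty.

Polynomial time query algorithms are known for unate DNF (Angluin et al., 1993), Horn formulas (Angluin et al., 1992), formulas with $O(\log n)$ terms (Blum & Rudich, 1995), functions with both a small DNF and a small CNF (Bshouty, 1995), and disjoint DNF (Beimel et al., 2000), among other classes. Formulas whose terms have equal length are learnable in quasipolynomial time (Alman et al., 2025a). For general formulas with $n$ variables and $s$ terms, the known bounds are $2^{O(n^{1/3}\log n\log s)}$ (Klivans & Servedio, 2004) and $\mathrm{poly}(n)2^{\tilde O(\sqrt s)}$ (Alman et al., 2025b).

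Aizenstein and Pitt (1995) located the difficulty in the *consensus* operation. In a monotone formula no consensus can be formed. Hence the terms include all the prime implicants, and hence the reduced form is unique. In their counterexample to Valiant's greedy algorithm, iterated consensus produces exponentially many useless prime implicants. They also showed that *distance-2* formulas, in which any two terms conflict in at least two variables, are learnable.

The two easy classes in that paper look like opposites: in one no terms conflict, and in the other all do. But neither has two terms that conflict in *exactly one* variable, which is what a consensus requires. Is the absence of consensus enough for learning? If so, is it enough that consensus never produce anything new? We show that the answers are yes and no. The table summarizes the results. Each class contains the one above it, and "as hard as DNF" refers to DNF with the same queries.

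| Reduced target formula | Membership queries | Subset queries |
|---|---|---|
| has no consensus | learnable (Theorem 4) | learnable |
| contains all its prime implicants | as hard as DNF (Theorem 2) | learnable (Valiant's algorithm) |
| is the unique reduced form | as hard as DNF (Theorem 2) | as hard as DNF (Theorem 3) |

So for a learner with membership queries, the exponential number of prime implicants is not what makes DNF hard.

These results also address two problems left open by Aizenstein and Pitt. They asked whether DNF is learnable, with membership or subset queries, in time polynomial in its *degree*, the length of its longest reduced form. Theorems 2 and 3 show that this is the general DNF problem. They also asked, in their Note 1, whether Valiant's algorithm is polynomial in an amended notion of degree. Theorem 1 implies that it is.

Section 2 gives definitions. The reductions are in Section 3, and the learning algorithm is in Section 4.

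## 2. Definitions

A *term* is a conjunction of literals on distinct variables, treated as a set of literals. A DNF formula $f$ is a sum (disjunction) of terms, treated as a set of $|f|$ terms. An assignment $a$ is *positive* if $f(a)=1$ and *negative* otherwise. An *implicant* of $f$ is a term satisfied only by positive assignments. It is *prime* if no proper subset is an implicant. A set of terms is *irredundant* if each member is satisfied by an assignment that satisfies no other member. A formula is *reduced* if it is irredundant and all its terms are prime. The *degree* of $f$ is the largest number of terms in an equivalent reduced formula.

Two terms *conflict* in a variable if they contain it with opposite signs. Their *distance* is the number of variables in which they conflict. If $t$ and $t'$ have distance one, their *consensus* is $t\cup t'$ with the two conflicting literals deleted. It is an implicant of $t+t'$.

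We write $a^v$ for $a$ with the variable $v$ flipped. The *sensitive set* $S(a)$ of a positive assignment $a$ consists of the literals true under $a$ whose flipping makes $a$ negative. It can be found with $n$ membership queries, and it is contained in every implicant that $a$ satisfies.

### 2.1. Three classes of formulas

A formula is *consensus-free* if no two of its terms have distance one. It is *saturated* if it is reduced and contains all its prime implicants. It is *uniquely reduced* if it is the only reduced formula for its function.

The following fact is classical (Blake, 1937; Quine, 1955).

**Proposition 1** *If every consensus of two terms of $f$ contains a term of $f$, then every implicant of $f$ contains a term of $f$.*

**Proof:** Otherwise let $p$ be a longest implicant containing no term. Some variable $v$ is missing from $p$. Then $p\cup\{v\}$ and $p\cup\{\bar v\}$ contain terms, which conflict exactly in $v$. Their consensus is a subset of $p$ and contains a term, a contradiction. ∎

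Hence a consensus-free formula becomes saturated once we delete every term that properly contains another. (For irredundancy, apply Proposition 1 to $f-\{t\}$.) Every saturated formula is uniquely reduced, and a uniquely reduced formula $f$ has degree $|f|$.

**Proposition 2** *If each term $t$ of $f$ is satisfied by an assignment $a$ with $t\subseteq S(a)$, then $f$ is uniquely reduced.*

**Proof:** Every implicant satisfied by $a$ contains $t$. So $t$ is prime, and is the only prime implicant that $a$ satisfies. Thus $f$ is reduced, and every equivalent sum of prime implicants contains $f$. ∎

### 2.2. The learning models

In the *exact* model (Angluin, 1988), a deterministic learner proposes hypotheses in equivalence queries and receives counterexamples until a hypothesis is equivalent to the target. In the *PAC* model (Valiant, 1984), the learner is given a bound $s$ on the number of terms and labeled examples from an unknown distribution. With probability $1-\delta$ it must output a hypothesis with error at most $\epsilon$. *Learnable* means learnable in time polynomial in $n$ and $s$, and in the PAC model also in $1/\epsilon$ and $1/\delta$. Hypotheses may be arbitrary circuits unless stated otherwise.

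A *membership query* asks for the value of the target on an assignment. A *subset query* asks whether a given term is an implicant, and is answered yes or no. Membership queries are a special case, and whether a DNF formula implies the target can be asked term by term. With either kind of query, exact learnability implies PAC learnability (Angluin, 1988).

## 3. Few prime implicants do not make DNF easier to learn

Section 3.1 recalls that subset queries suffice to learn a function with few prime implicants, and proves Valiant's amended conjecture. Section 3.2 describes the form of our reductions. We apply it to membership queries in Section 3.3 and to subset queries in Section 3.4.

### 3.1. Collecting prime implicants

Valiant's algorithm, called learn-DNF by Aizenstein and Pitt, uses $n$ subset queries to shorten each positive example to a prime implicant. It outputs the sum of the results. If the target has $P$ prime implicants, the output is consistent with the sample and is one of $2^P$ formulas. So $O((P+\log(1/\delta))/\epsilon)$ examples suffice (Blumer et al., 1987).

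The *amended degree* of $f$ is the length of the longest reduced formula that *implies* $f$. Let $d(f)$ be the largest size of an irredundant set of prime implicants of $f$. Such a set is a reduced formula implying $f$, so $d(f)$ is at most the amended degree.

**Theorem 1** *A function $f$ with $d(f)=d$ has at most $d(2d-1)$ prime implicants.*

**Proof:** We may assume $d\ge1$. Suppose $a$ satisfies the prime implicants $p_1,\dots,p_r$. Let $a_i$ agree with $a$ on the variables of $p_i$ and disagree with $a$ elsewhere. If $a_i$ satisfies $p_j$, then $p_j\subseteq p_i$, so $j=i$. These implicants are therefore irredundant, and $r\le d$.

Now choose a satisfying assignment $a_p$ for each of the $P$ prime implicants $p$. Draw an arc from $p$ to every other prime implicant that $a_p$ satisfies. Out-degrees are at most $d-1$, so every subgraph has a vertex with at most $2d-2$ neighbors. Repeatedly choosing such a vertex and deleting it with its neighbors gives an independent set of size at least $P/(2d-1)$. The assignments $a_p$ show that this set is irredundant, so $P/(2d-1)\le d$. ∎

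**Corollary 1** *Algorithm learn-DNF PAC-learns every function in time polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$ and the amended degree.*

### 3.2. Disguising a formula

Let $g$ be a DNF formula over $x_1,\dots,x_n$ with at most $s$ terms, where $s\ge2$. We assume that no term is empty, writing the constant 1 as $x_1+\bar x_1$. Let $k\ge2$ be a parameter with $2^k\ge s$.

**Definition.** Fix a type of query. A *disguise* of DNF in a class $F$ consists of:

1. a map $e$ on assignments, each of whose output bits is an input bit or a constant;
2. for each $g$, a random formula $f\in F$ with $\mathrm{poly}(n,s,k)$ variables and terms, which always satisfies $f(e(x))=g(x)$ for all $x$;
3. a deterministic *simulator* that answers queries about $f$ using only queries about $g$, and is wrong on any fixed query with probability at most $\eta=\mathrm{poly}(n,s,k)2^{-k}$ over the choice of $f$.

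The map and the simulator depend only on $n,s,k$, and run in time polynomial in these.

**Lemma 1** *Suppose DNF has a disguise in $F$. In either model, if $F$ is learnable with the given queries, then so is DNF. If the learner for $F$ uses DNF hypotheses, so does the learner for DNF.*

**Proof:** Let $\tau$ be a polynomial bound on the learner's running time on the formulas $f$. In the PAC model we run it with parameters $\epsilon$ and $\delta/2$; in the exact model put $\epsilon=\delta=1/2$ in what follows. Choose $k=O(\log(ns/\epsilon\delta))$ with $\tau\eta\le\delta/2$. Run the learner for at most $\tau$ steps, letting the simulator answer its membership or subset queries. For a hypothesis $h$, the composition $h\circ e$ is obtained by substitution, so it is a DNF formula if $h$ is.

In the PAC model, replace each example $(x,g(x))$ by $(e(x),g(x))$. Output $h\circ e$, where $h$ is the learner's output. The simulated run is independent of $f$. So with probability at least $1-\delta/2$ all its answers are correct for $f$, and it coincides with the true run on $f$ with the same coins and examples. The true run fails with probability at most $\delta/2$. The error of $h$ on the mapped distribution equals the error of $h\circ e$ on the original one.

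In the exact model, answer an equivalence query $h$ by submitting $h\circ e$. Stop if it is accepted. Otherwise a counterexample $x$ yields a counterexample $e(x)$ that is valid for every $f$. Whatever run results, $\tau\eta<1$ implies that some $f$ agrees with all the simulator's answers. Unless we have already stopped, this is a true run on that $f$, so it ends with $h$ equivalent to $f$. Then $h\circ e$ is equivalent to $g$. If $s$ is unknown, try $s=2,4,8,\dots$, checking each output with an equivalence query. ∎

### 3.3. The construction

A familiar device gives each term its own copies of the variables, and adds terms that are satisfied whenever two copies disagree (Angluin & Kharitonov, 1995; Bary-Weisberg et al., 2016). It creates exponentially many prime implicants, since consensus can replace each literal of a long term by any of its copies. We prevent this by switching off the comparisons within distance one of each long term. We then hide the long terms among unused copies, so that the learner cannot find the gap.

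**Long terms.** *Row* $i$ consists of $x_i$ and $2sk^2$ new variables, its *copies*. Let $V$ be the union of the rows, and let $N=|V|$. For each $t\in g$ form $k$ *long terms* $A_{t,1},\dots,A_{t,k}$. Each is obtained by replacing every literal of $t$ by $k$ copies of its variable, with the same sign. No copy is used twice, so the long terms have disjoint sets of variables. At most half the copies in a row are used. They are assigned by a uniformly random injection, independently in each row.

**The comparison function.** A variable of $V$ is *exposed* under an assignment $a$ if it lies in no long term, or lies in a long term of which $a$ falsifies at least two literals. Let $C(a)=1$ if and only if two exposed variables in the same row have different values.

**Lemma 2** *Every prime implicant $p$ of $C$ has between two and six literals. If $p$ shares a variable with a long term, its distance from that term is at least two.*

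**Proof:** Call a long term *near* if its distance from $p$ is at most one. We claim that $p$ gives opposite values to two variables $u,v$ that lie in the same row and in no near term.

Suppose not. Then for each $i$ there is a value $\beta_i$ such that $p$ gives $\beta_i$ to all its variables in row $i$ outside the near terms. Extend $p$ to an assignment $a$ as follows. Set each remaining variable of a near term so as to satisfy its literal in that term. Give every other remaining variable of row $i$ the value $\beta_i$. Now $a$ falsifies at most one literal of each near term, so no variable of a near term is exposed. All other variables of row $i$ have the value $\beta_i$. Thus $C(a)=0$, a contradiction.

Keep from $p$ the literals on $u$ and $v$. For each long term containing $u$ or $v$, also keep two literals that conflict with it. Any assignment satisfying these at most six literals exposes $u$ and $v$, and so satisfies $C$. Since $p$ is prime, it has no other literals. The second statement follows because the long terms have disjoint variables. ∎

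**Short terms.** To make the prime implicants of $C$ irredundant we attach extra literals to them, much as the variables $y_i$ are used in Lemma 2 of Aizenstein and Pitt. For each $u\in V$ introduce $k$ new variables, and give each an independent random sign. Call the resulting $k$ literals the *tags* of $u$. A *short term* consists of a prime implicant $p$ of $C$, its *base*, together with one tag of each variable of $p$.

Let $f$ be the sum of all long terms and all short terms. By Lemma 2, $|f|\le sk+(2Nk+1)^6$.

**Lemma 3** *The formula $f$ is saturated.*

**Proof:** Two long terms have distance zero. By Lemma 2, a long term and a short term have distance zero or at least two. Suppose two short terms have distance one. Tags never conflict, so their bases have distance one. The consensus of the bases is an implicant of $C$, and so contains a prime implicant $p$ of $C$. The consensus of the short terms contains $p$ and a tag of each variable of $p$, so it contains a short term. By Proposition 1, every prime implicant of $f$ is a term of $f$.

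Next we show that $f$ is irredundant. Given a long term, make its literals true, and make all tags and all literals of other long terms false. No other term is satisfied.

Given a short term with base $p$, make its literals true and all other tags false. By Lemma 2, every long term sharing a variable with $p$ is already false. Falsify the remaining long terms, and set any other variables arbitrarily. If a short term with base $p'$ is satisfied, its tags show that every variable of $p'$ occurs in $p$. So $p'\subseteq p$, and by primality $p'=p$. The tags must then be the same as well.

In particular, no term of $f$ contains another. Each term contains a prime implicant, which is itself a term, so each term is prime. ∎

Let $e(x)$ give the value of $x_i$ to all of row $i$, and the value 0 to the tag variables. Then $C(e(x))=0$ and $A_{t,j}(e(x))=t(x)$, so $f(e(x))=g(x)$.

Given a membership query $a$, let $x$ be its restriction to $x_1,\dots,x_n$. The simulator answers $g(x)$ if $a$ is constant on every row, and 1 otherwise.

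**Lemma 4** *On any fixed $a$, the simulator is wrong with probability at most $(N+2)2^{-k}$.*

**Proof:** Except with probability at most $N2^{-k}$, every variable of $V$ has a tag that is true under $a$. In that event, $f(a)=1$ exactly when $C(a)=1$ or $a$ satisfies a long term. Let $E$ be the set of copies whose value differs from that of their original $x_i$. There are three cases.

*Case 1: $E$ is empty.* Then $C(a)=0$, and a long term is satisfied exactly when $g(x)=1$.

*Case 2: $|E|\ge k-1$.* The used copies in each row form a uniformly random set of a fixed size, at most half the copies. So all members of $E$ are used with probability at most $2^{-|E|}\le2^{1-k}$. Otherwise some member of $E$ and its original are both exposed, and $C(a)=1$.

*Case 3: $1\le|E|\le k-2$.* Take $u\in E$. If $u$ is exposed, then $C(a)=1$. Otherwise $u$ lies in a long term $A_{t,j}$ with at most one false literal. If $x$ falsified a literal of $t$, then at least two of its $k$ copies in $A_{t,j}$ would lie outside $E$ and be false. Hence $t(x)=1$. One of the $k$ terms $A_{t,1},\dots,A_{t,k}$ has no variable in $E$, and $a$ satisfies that term. ∎

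**Theorem 2** *In either model, saturated DNF formulas are learnable with membership queries if and only if all DNF formulas are. In particular, if DNF is learnable with membership queries in time polynomial in the number of prime implicants, or in the degree, then DNF is learnable with membership queries.*

**Proof:** Lemmas 3 and 4 give a disguise, so Lemma 1 applies. The converse is immediate. For saturated $f$, the degree and the number of prime implicants both equal $|f|$. ∎

### 3.4. Algorithms that ask subset queries

Saturated formulas are learnable with subset queries, but uniquely reduced formulas can still disguise arbitrary ones. We give each term of $g$ a secret monotone label. We then add Horn rules under which a learner that switches off any label almost surely switches off all of them.

Let $b$ be the least positive integer with $2^b\ge4kb$. Take a set $W$ of $4kb$ new variables, and give them distinct $b$-bit names. Divide $W$ into groups $G_1,\dots,G_k$, each group into two halves, and each half into $b$ ordered pairs. We identify an assignment to $W$ with the set $U$ of variables it makes true.

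For $z\in W-G_j$, the *body* $B_{j,z}\subseteq G_j$ contains one variable from the $i$th pair of each half, selected by the $i$th bit of the name of $z$. Two properties are immediate:

- A body meets both halves of its group and contains neither.
- Each body has at least two variables outside any other body.

Call $U$ *closed* if $B_{j,z}\subseteq U$ always implies $z\in U$. The set $W$ is closed, and so is any intersection of closed sets. A closed set containing a whole group is $W$.

A *label* is a union of one half from each group. Assign distinct labels $Y_t$ to the terms $t\in g$ uniformly at random. Reading sets of variables as monotone terms, put

$$f=\sum_{t\in g}t\,Y_t+\sum_{j=1}^k\ \sum_{z\in W-G_j}B_{j,z}\,\bar z .$$

The second sum is false exactly on the closed sets. With $e(x)=(x,W)$ we have $f(e(x))=g(x)$.

**Lemma 5** *The formula $f$ is uniquely reduced.*

**Proof:** We use Proposition 2. For the term $tY_t$, take $x$ satisfying $t$ and $U=Y_t$. Flipping any literal of the term falsifies it and leaves a subset of $Y_t$. Such a subset contains no body and no other label, so the result is negative.

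For the term $B_{j,z}\bar z$, take any $x$ and $U=B_{j,z}$. Flipping any literal of the term falsifies it and leaves a subset of $B_{j,z}\cup\{z\}$. Such a subset contains no other body. It contains neither half of $G_j$, and hence no label. Again the result is negative. ∎

**Lemma 6** *Subset queries about $f$ can be simulated with error probability at most $s2^{-k}$.*

**Proof:** Given a term $q$, compute the smallest closed set $U$ containing the variables of $W$ that are unnegated in $q$. If $U$ contains a variable negated in $q$, then no closed set is consistent with $q$, and "yes" is correct. Assume now that it does not.

If $U=W$, then $W$ is the only closed set consistent with $q$. So $q$ implies $f$ exactly when its literals on $x_1,\dots,x_n$ imply $g$. One subset query about $g$ decides this.

If $U\ne W$, answer "no". The set $U$ contains at most one half of each group, so it contains some $Y_t$ with probability at most $s2^{-k}$. If it contains none, then for any $x$ consistent with $q$, the assignment $(x,U)$ is negative and satisfies $q$. ∎

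**Theorem 3** *In either model, with subset queries, the following are equivalent: uniquely reduced formulas are learnable; DNF is learnable in time polynomial in the degree; DNF is learnable.*

**Proof:** The first statement implies the third by Lemmas 1, 5 and 6. The third implies the second because the degree is at least the length of a shortest formula. The second implies the first because a uniquely reduced $f$ has degree $|f|$. ∎

### 3.5. Discussion

Theorem 2 transfers the known hardness of DNF to saturated formulas. We use two published results.

- Daniely and Vardi (2021) show that DNF is not PAC-learnable from random examples under the following assumption. For every constant $c>1$ there is a predicate of constant arity for which Goldreich's generator on a random hypergraph, stretching $n$ bits to $n^c$, cannot be distinguished from random in polynomial time with advantage above $1/3$.
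- Angluin and Kharitonov (1995) assume one-way functions secure against polynomial-size circuits. They show that if DNF is PAC-learnable with membership queries, then it is PAC-learnable without them.

**Corollary 2** *Under these two assumptions, saturated formulas are not learnable with membership queries in either model, with any hypotheses. In particular, no such algorithm runs in time polynomial in the number of prime implicants, or in the degree.*

Under the same assumptions, therefore, Valiant's subset queries cannot be replaced by membership queries even on the formulas best suited to his algorithm, those in which every prime implicant is needed.

## 4. Learning consensus-free DNF formulas

In the formulas of Section 3.3, consensus occurs only between terms of at most twelve literals, and it never yields a new prime implicant. We now show that removing it altogether makes learning possible.

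**Theorem 4** *Algorithm learn-consensus-free (Figure 1) exactly learns any consensus-free formula with $n$ variables and $s$ terms in polynomial time. It uses at most $(n+1)s+1$ equivalence queries and $O(n^4s)$ membership queries. Every hypothesis is a consensus-free formula with at most $s$ terms.*

For a distance-2 formula, the sensitive set of a positive example is a term. Here an example may satisfy many terms, and its sensitive set may be empty. Nor is there a fixed direction in which to move it, as there is for a unate formula. We obtain a direction from the negative counterexamples.

### 4.1. Some properties

Throughout this section the target $f$ is consensus-free, and $T(a)$ is the set of its terms satisfied by $a$.

**Lemma 7** *Let $a$ be positive.*

1. *If the variable $v$ occurs in a term of $T(a)$, then $T(a^v)\subseteq T(a)$.*
2. *$S(a)$ is the intersection of the terms in $T(a)$.*

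**Proof:** Let $v$ occur in $t\in T(a)$. A term in $T(a^v)-T(a)$ would conflict with $t$ in $v$. It could conflict with $t$ nowhere else, since $a$ and $a^v$ agree elsewhere. This proves (1).

Every term of $T(a)$ contains $S(a)$. Conversely, flipping a literal common to these terms falsifies all of them, and by (1) it satisfies no new term. ∎

### 4.2. Using a negative example

Let $a$ be positive, and let $c$ be a negative assignment satisfying the term $S(a)$. Procedure refine$(a,c)$ moves $c$ toward $a$. Let $D$ be the set of variables on which $a$ and the current $c$ differ. As long as flipping one or two variables of $D$ leaves $c$ negative, it makes such a flip. When no flip is possible, it returns $c^v$ for any $v\in D$.

**Lemma 8** *With $O(n^3)$ membership queries, refine$(a,c)$ returns a positive $a'$ such that $T(a')\subseteq T(a)$ and $S(a')\supsetneq S(a)$.*

**Proof:** There are at most $n$ moves, each found with $O(n^2)$ queries. The set $D$ only shrinks, so it never contains a variable of $S(a)$. It is never empty, since $c$ stays negative.

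Consider the final $c$ and $D$. The assignment $a'=c^v$ is positive. Let $\ell$ be the literal on $v$ that is true under $a$. Since $c$ is negative, every term of $T(a')$ contains $\ell$.

Suppose a term of $T(a')$ contained a variable $u\in D-\{v\}$. The assignment $(a')^u$ is positive, since it is $c$ with two variables of $D$ flipped. By Lemma 7(1), all its terms lie in $T(a')$ and so contain $\ell$. By Lemma 7(2), flipping $v$ makes it negative. The result of that flip is $c^u$, so another move was possible, a contradiction.

The assignments $a$ and $a'$ differ only on $D-\{v\}$, so $T(a')\subseteq T(a)$. Lemma 7(2) now gives $S(a')\supseteq S(a)\cup\{\ell\}$, and $\ell\notin S(a)$. ∎

### 4.3. Keeping the hypothesis consensus-free

Our hypotheses are sums of sensitive sets. If two of these have a consensus, we can find a counterexample without an equivalence query.

**Lemma 9** *There is a procedure separate$(a_1,a_2)$ that, given positive assignments whose sensitive sets have distance one, finds a negative assignment satisfying one of the two sets. It uses $O(n^3)$ membership queries.*

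**Proof:** Write $S_i=S(a_i)$, and let $v$ be the variable in which the sets conflict. Choose assignments $b_1,b_2$ that differ only in $v$, with $b_i$ satisfying $S_i$.

For each $i$, walk from $y=a_i$ toward $b_i$. At each step examine the assignments $y^u$, where $u$ ranges over the variables on which $y$ and $b_i$ differ. If one is negative, return it. Otherwise move to one whose sensitive set contains $S_i$. If there is none, abandon this walk. Each walk has at most $n$ steps of $O(n^2)$ queries. Every $y^u$ examined satisfies $S_i$, so any returned assignment is correct.

Let $f_i$ be the set of terms of $f$ containing $S_i$. If $b_1$ satisfied a term of $f_1$ and $b_2$ a term of $f_2$, these terms would conflict exactly in $v$. So for some $i$, the assignment $b_i$ satisfies no term of $f_i$. We show that this walk is not abandoned.

At every step $y$ is positive and $S(y)\supseteq S_i$, so $T(y)$ is a nonempty subset of $f_i$. A term of $T(y)$ is false under $b_i$, so it contains a variable $u$ on which $y$ and $b_i$ differ. By Lemma 7, either $y^u$ is negative or $S(y^u)\supseteq S(y)$. Thus the walk always returns or advances, and it cannot advance forever. ∎

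### 4.4. The algorithm and its analysis

Like the Horn algorithm of Angluin et al. (1992), our algorithm keeps a list of examples that account for different terms of the target.

```
learn-consensus-free
1. L ← the empty list
2. LOOP
3.    h ← the sum of S(a) over a in L
4.    IF S(a) and S(a') have distance one for some a, a' in L
5.       THEN c ← separate(a, a')
6.    ELSE IF Equivalence-Query(h) returns true THEN RETURN h
7.    ELSE c ← the counterexample
8.    IF c is positive THEN append c to L
9.    ELSE choose a in L such that c satisfies S(a),
           and replace a by refine(a, c)
```

*Figure 1.* Algorithm learn-consensus-free

**Proof of Theorem 4:** We claim that the sets $T(a)$, for $a$ in $L$, are always nonempty and pairwise disjoint. Line 9 preserves this by Lemma 8. An example appended in line 8 is positive and falsifies $S(a)$ for every $a$ in $L$. It therefore falsifies every term of every $T(a)$, which proves the claim.

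Hence $L$ has at most $s$ entries, and at most $s$ iterations append an example. Every execution of line 9 enlarges the sensitive set of an entry, which can happen at most $n$ times per entry. So after at most $(n+1)s$ iterations, the next one returns a formula equivalent to $f$. Each iteration takes polynomial time and $O(n^3)$ membership queries. Line 4 ensures that only consensus-free hypotheses are submitted. ∎

### 4.5. Scope and limitations

Theorem 4 covers monotone, unate and distance-2 formulas with one algorithm. It places no bound on the lengths of terms, on the occurrences of a variable, or on the number of terms satisfied together. We know of no earlier polynomial or quasipolynomial time algorithm for this class with membership queries.

The class is also large. Replacing each $x$ by $xx'$ and each $\bar x$ by $\bar x\bar x'$ makes *any* DNF formula consensus-free, since all distances become even. (Bary-Weisberg et al. (2016) apply this doubling to decision trees.) So without membership queries the class is as hard as DNF.

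Two limitations should be noted. Theorem 3 is an equivalence, and does not itself decide whether DNF is learnable with subset queries. Also, a short term in Section 3.3 may have a consensus with polynomially many others. We do not know whether learning remains possible when each term has a consensus with only a bounded number of terms.
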